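# The Price of Modular Priors in Bayesian Learning of Sparse Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for Bayesian learning of directed acyclic graphs (DAGs) rely on graph priors that factorize over the nodes. We determine what this choice costs in sample size. We consider the BGe score and linear Gaussian models on $n$ nodes that have bounded degree and are locally well conditioned. We assume adjacency and orientation faithfulness with a margin $\lambda$ between $1/n$ and a small constant. With a sparsity prior on Markov equivalence classes, we show that the posterior finds the true class from $O(\lambda^{-2}\log n)$ samples, which is optimal. In contrast, already at degree four, every modular prior needs $\Omega(\lambda^{-2}n)$ samples in the worst case, however it is tuned. This bound is tight, and the same lower bound holds for every order-modular prior. Finally, we exhibit a modular posterior whose mode is correct, but under which linearly many strong, identifiable causal effects are zero with probability close to one.

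## 1 Introduction

Bayesian learning of a causal DAG starts from a prior over graphs, and the form of this prior is usually dictated by computation. Order-modular priors enable sampling and dynamic programming over node orderings [5, 8], but they favor graphs with many topological orders. Modular priors, which are products of one factor per node, avoid this bias. They underlie exact algorithms [15], partition MCMC [9], and the *Gadget* sampler of Viinikka, Hyttinen, Pensar and Koivisto [19]. These authors combined *Gadget* with *Beeps*, a Bayesian estimator of causal effects, and reached about a hundred variables. A third option is a prior on Markov equivalence classes [11], to which these algorithms do not apply.

Less is known about whether the posteriors themselves scale, that is, whether they are reliable when the number of variables $n$ exceeds the sample size $N$. The PC algorithm provides a benchmark. At bounded degree it needs only logarithmically many samples [7], and it suffices that the partial correlations along edges and unshielded triples stay away from zero [16].

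The guarantees for score-based and Bayesian methods make other demands. They assume a known ordering [1], strong faithfulness also for distant pairs of nodes [12], or conditions on the regression coefficients under every ordering [17, 21]. The closest result is the posterior consistency theorem of Zhou and Chang [21]. Its strong beta-min condition holds only with an exponentially small margin even on a directed path with small constant weights, because the ends of the path are almost uncorrelated. It has long been recognized that priors on DAGs favor large equivalence classes [11], and Zhou and Chang identify class sizes as an obstacle to analyzing samplers on DAGs and orderings. We address three questions.

**Q1** *How many samples does a posterior need?* For Gaussian models of bounded degree that are locally well conditioned, we prove that the local condition of the PC algorithm suffices for the BGe posterior. With a sparsity prior on equivalence classes, the sample size is optimal up to a constant factor.

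**Q2** *Can a modular prior do as well?* We show that it cannot. The required sample size grows linearly in $n$, even if the prior treats nodes differently, violates score equivalence, and depends on $n$, $N$ and the model parameters listed in Table 1. The lower bound also holds for order-modular priors, with any distribution on orderings.

**Q3** *Does the loss affect causal conclusions?* We give models of degree four and a modular sparsity prior for which maximizing the posterior succeeds and averaging over it fails. For a fixed small margin and $\log n\ll N\ll n$, a typical posterior draw reverses about $n/4$ strong edges whose directions are identifiable.

**Table 1:** Samples needed to recover the equivalence class with the best prior in each family. The degree bound $d\ge4$ and the local conditioning bound $\kappa\ge2$ are fixed, and the margin satisfies $1/n\le\lambda\le\lambda_0$.

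| Family of priors | Lower bound | Upper bound |
|---|---|---|
| Priors on equivalence classes | $\Omega(\lambda^{-2}\log n)$ | $O(\lambda^{-2}\log n)$ |
| Modular | $\Omega(\lambda^{-2}n)$ | $O(\lambda^{-2}n)$ |
| Order-modular | $\Omega(\lambda^{-2}n)$ | $O(\lambda^{-2}n\log n)$ |

We assume complete observational data without hidden variables. All results concern exact posteriors, so better mixing or more computation does not remove the lower bounds.

## 2 Preliminaries

Let $G$ be a DAG on $V=\{1,\dots,n\}$, $n\ge2$, with $|G|$ edges. Write $\mathrm{pa}_G(k)$ for the parents of $k$ and $\mathrm{fa}_G(k):=\mathrm{pa}_G(k)\cup\{k\}$ for its *family*. Deleting a node set $D$ gives the DAG $G-D$. A path $j-l-k$ with $j,k$ nonadjacent is an *unshielded triple*, and it is a *v-structure* if $j\to l\leftarrow k$.

Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [18]. Equivalent DAGs are connected by reversals of *covered* edges, that is, edges $j\to k$ with $\mathrm{pa}(k)=\mathrm{fa}(j)$ [2]. We denote the equivalence class of $G$ by $[G]$.

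A connected DAG without v-structures has a unique source, since a shortest path between two sources would contain a v-structure.

**Models.** Let $d\ge1$, $\kappa\ge1$ and $0<\lambda\le1$. The family $\mathcal M=\mathcal M(n,d,\kappa,\lambda)$ consists of pairs $(G^*,f)$. Here $G^*$ is a DAG in which each node has at most $d$ neighbors, and $f$ is a Gaussian density that factorizes along $G^*$, with zero means, unit variances and covariance matrix $\Sigma$. We require:

- **(A1)** Every principal submatrix $\Sigma_S$ with $|S|\le d+1$ has all eigenvalues at least $1/\kappa$.
- **(A2)** For $P\subseteq V\setminus\{j,k\}$ with $|P|\le d$, we have $|\mathrm{corr}(x_j,x_k\mid x_P)|\ge\lambda$ in each of the following cases: $j$ and $k$ are adjacent; there is a v-structure $j\to l\leftarrow k$ with $l\in P$; there is an unshielded triple $j-l-k$ that is not a v-structure, with $l\notin P$.

When $d$ is the maximum degree of $G^*$, condition (A2) follows from restricted $\lambda$-strong faithfulness [16].

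**Score.** The data $X$ consist of $N\ge2$ independent rows from $f$, with mean $\bar x$. Put $\Lambda:=\log(nN)$. We use the BGe score with prior mean zero, matrix $T=\tau I$ and $\alpha_w=n+\alpha$. The hyperparameters $\tau,\alpha,\alpha_\mu>0$ are fixed; Viinikka et al. use $\tau=1/2$, $\alpha=2$ and $\alpha_\mu=1$. Then [6, 10]

$$p(X\mid G)=\prod_k\frac{\ell(\mathrm{fa}_G(k))}{\ell(\mathrm{pa}_G(k))},$$

where, for $|S|=l$,

$$\ell(S)=\Big(\frac{\alpha_\mu}{\pi^N(N+\alpha_\mu)}\Big)^{l/2}\frac{\Gamma_l\big(\frac{N+\alpha+l}{2}\big)}{\Gamma_l\big(\frac{\alpha+l}{2}\big)}\,\frac{\tau^{l(\alpha+l)/2}}{(\det R_S)^{(N+\alpha+l)/2}}. \tag{1}$$

Here $\Gamma_l$ is the multivariate gamma function and $R:=\tau I+X^{\mathsf T}X-\frac{N^2}{N+\alpha_\mu}\bar x\bar x^{\mathsf T}$. Equivalent DAGs have the same score.

**Priors.** A prior is *modular* if $p(G)\propto\rho(G):=\prod_k\rho_k(\mathrm{pa}_G(k))$ for some nonnegative functions $\rho_k$. We call it *order-modular* if $p(G)\propto\rho(G)\mu(G)$, where $\mu(G)$ is the total probability of the topological orders of $G$ under some distribution $\mu$ on orderings. Since $\mu$ is arbitrary, this includes the priors of [5, 8].

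Two sparsity priors will be useful, both supported on DAGs of indegree at most $d$:

$$p^{\rm mod}_\gamma(G)\propto e^{-\gamma|G|},\qquad p^{\rm cls}_\gamma(G)\propto e^{-\gamma|G|}\big/\,\big|[G]\big|.$$

The first is modular. The second gives each equivalence class a weight that depends only on its number of edges.

Say that a prior *learns $\mathcal M$ from $N$ samples* if, for every $(G^*,f)\in\mathcal M$, we have $p([G^*]\mid X)>1/2$ with probability at least $2/3$. The prior may depend on $n,d,\kappa,\lambda$ and $N$, but not on $X$. Let $N_{\rm all}$, $N_{\rm mod}$ and $N_{\rm ord}$ be the least $N$ for which some arbitrary, modular, or order-modular prior, respectively, learns $\mathcal M$.

**Theorem 1.** *Fix $d\ge4$, $\kappa\ge2$ and the BGe hyperparameters. There are constants $c,C,\lambda_0>0$ such that, for all sufficiently large $n$ and all $\lambda\in[1/n,\lambda_0]$,*

$$\log n\le\lambda^2N_{\rm all}\le C\log n,\qquad cn\le\lambda^2N_{\rm mod}\le Cn,\qquad cn\le\lambda^2N_{\rm ord}\le Cn\log n.$$

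We prove the upper bounds in Section 3 and the lower bounds in Section 4. Throughout, $c$, $C$ and implied constants depend only on $d$, $\kappa$ and the hyperparameters, and may change from line to line.

## 3 Concentration of the posterior

### 3.1 Outline

**Theorem 2.** *There is a constant $C_1$ with the following property. Let $(G^*,f)\in\mathcal M$ and suppose*

$$C_1\Lambda\le\gamma\le\frac{N\lambda^2}{4(d+1)}. \tag{2}$$

*Then, with probability at least $1-1/(nN)$:*

*(a) under $p^{\rm cls}_\gamma$, the posterior odds against $[G^*]$ are at most $e^{-\gamma/4}$;*

*(b) under $p^{\rm mod}_\gamma$, every posterior mode belongs to $[G^*]$.*

The difficulty is that a competing DAG may differ from every member of $[G^*]$ in almost all parent sets, while fitting almost as well. Comparing scores node by node then accumulates $n$ noise terms. We show instead that the two graphs become equivalent after deleting a set of nodes, each of which is charged either to a loss of fit or to an extra edge. All noise terms away from this set cancel exactly.

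In this section, $(G^*,f)\in\mathcal M$ is fixed and $G$ ranges over DAGs of indegree at most $d$.

### 3.2 Patches

Call an edge of $G$ *extra* if its endpoints are nonadjacent in $G^*$, and let $e(G)$ be the number of extra edges. A node set $D$ is a *patch* for $G$ if it contains the head of every extra edge and $G-D$ is equivalent to $G^*-D$. In that case $e(G)\le d|D|$.

For a real- or matrix-valued set function $\varphi$, put

$$\langle\varphi,G\rangle:=\sum_k\big[\varphi(\mathrm{fa}_G(k))-\varphi(\mathrm{pa}_G(k))\big].$$

This sum is unchanged by a covered edge reversal, so it depends only on $[G]$. Up to a sign and a constant, it is the pairing with Studený's standard imset [14].

**Lemma 3.** *If $D$ is a patch for $G$, then $\langle\varphi,G\rangle-\langle\varphi,G^*\rangle$ is a sum of at most $8(d+1)|D|$ terms $\pm\varphi(S)$ with $|S|\le d+1$. The sets and signs do not depend on $\varphi$. Moreover, for $r\ge1$, at most $n^{Cr}$ classes have a member with a patch of size at most $r$.*

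*Proof.* A node contributes to $\langle\varphi,G\rangle-\langle\varphi,G-D\rangle$ only if it belongs to $D$ or has a parent in $D$. An edge from $D$ to $V\setminus D$ is not extra, so its head is a neighbor of $D$ in $G^*$. Thus at most $(d+1)|D|$ nodes contribute, each with at most four terms. The same holds for $G^*$. Since $\langle\varphi,G-D\rangle=\langle\varphi,G^*-D\rangle$, the first claim follows.

For $|D|\le r$ there are at most $n^{Cr}$ such lists of signed sets. Each list determines $\langle\varphi,G\rangle$ for all $\varphi$. With $\varphi(S)=\mathbf 1\{A\subseteq S\}$, this value tells whether some $k\in A$ has all other members of $A$ as parents. Pairs and triples $A$ therefore reveal the skeleton and the v-structures. ∎

Let $f_G(x):=\prod_kf(x_k\mid x_{\mathrm{pa}_G(k)})$ and $\mathrm{KL}(G):=\mathrm{KL}(f\,\|\,f_G)$. This is the least Kullback–Leibler divergence from $f$ to a density that factorizes along $G$.

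Fix a topological order for each $G$. Call a node $k$ *bad* if some earlier node $j\notin\mathrm{pa}_G(k)$ satisfies $|\mathrm{corr}(x_j,x_k\mid x_{\mathrm{pa}_G(k)})|\ge\lambda$. Let $b(G)$ be the number of bad nodes, and put $r(G):=b(G)+e(G)$. The next lemma makes quantitative the known argument that restricted faithfulness identifies the sparsest DAG up to equivalence [13].

**Lemma 4.** *Every $G$ has a patch of size at most $r(G)$. Furthermore,*

$$\mathrm{KL}(G)\ge b(G)\lambda^2/2\qquad\text{and}\qquad|G|-|G^*|\ge e(G)-d\,b(G).$$

*Proof.* By the chain rule, $\mathrm{KL}(G)$ is the sum over $k$ of the conditional mutual information between $x_k$ and the earlier variables, given the parents of $k$. A bad node contributes at least $-\frac12\log(1-\lambda^2)\ge\lambda^2/2$.

If two nodes are adjacent in $G^*$ but not in $G$, the later one is bad by (A2). Hence at most $d\,b(G)$ adjacencies are missing, which gives the second inequality.

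Let $D$ consist of the bad nodes and the heads of the extra edges. Then $G-D$ and $G^*-D$ have the same skeleton. Consider an unshielded triple $j-l-k$ in it, with $k$ later than $j$. In $G$, the triple is a v-structure exactly when $l\notin\mathrm{pa}_G(k)$. Since $k$ is not bad, (A2) with $P=\mathrm{pa}_G(k)$ shows that it is a v-structure in $G^*$ under exactly the same condition. Thus $D$ is a patch. ∎

### 3.3 Bayes factors

Let $\Omega_G$ be the precision matrix of $f_G$. Write $\Omega:=\Omega_{G^*}=\Sigma^{-1}$ and $\Delta:=\Omega_G-\Omega$. The following bound gives the optimal dependence on $\lambda$. Its proof needs some care because $G$ may have nodes of large outdegree.

**Lemma 5.** *If $D$ is a patch for $G$, then $\sum_{j,k}|\Delta_{jk}|\le C\sqrt{|D|\,\mathrm{KL}(G)}$.*

*Proof.* Let $w_k^{\mathsf T}x$ be the standardized residual of $x_k$ given its parents in $G$, so that $\Omega_G=\sum_kw_kw_k^{\mathsf T}$. Also $\Omega_G=\langle\varphi,G\rangle$, where $\varphi(S)$ is $\Sigma_S^{-1}$ padded with zeros. By Lemma 3, $\Delta$ has at most $C|D|$ nonzero entries.

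The vector $w_k$ is supported on $\mathrm{fa}_G(k)$, and $\|w_k\|_2^2\le\kappa$ by (A1). The Cauchy–Schwarz inequality gives

$$\Omega_G\preceq(d+1)\,\mathrm{diag}(\Omega_G). \tag{3}$$

In $G^*$ each node lies in at most $d+1$ families. Hence $\Omega_{jj}\le(d+1)\kappa$ and $\|\Omega\|\le C$, and each row of $\Omega$ has $\ell_1$ norm at most $C$.

Let $h(z):=\sqrt{1+z^2}-1$. This function is even, convex, and comparable to $\min\{z^2,|z|\}$. If $z_i>-1$ are the eigenvalues of $\Sigma^{1/2}\Delta\Sigma^{1/2}$, then

$$2\,\mathrm{KL}(G)=\sum_i\big(z_i-\log(1+z_i)\big)\ge c\sum_ih(z_i).$$

The ordered singular values of $\Delta$ are at most $\|\Omega\|$ times those of $\Sigma^{1/2}\Delta\Sigma^{1/2}$. Thus $\operatorname{tr}h(\Delta)\le C\,\mathrm{KL}(G)$. By Jensen's inequality, any orthonormal vectors $y_i$ satisfy

$$\sum_ih(y_i^{\mathsf T}\Delta y_i)\le C\,\mathrm{KL}(G). \tag{4}$$

Call $j$ *heavy* if $(\Omega_G)_{jj}>2(d+1)\kappa$. Let $\Delta'$ be the principal submatrix of $\Delta$ on the other nodes. By (3), $\|\Delta'\|\le C$. Applying (4) to its eigenvectors, padded with zeros, gives $\|\Delta'\|_F^2\le C\,\mathrm{KL}(G)$. Since $\Delta'$ has at most $C|D|$ nonzero entries, their absolute sum satisfies the claimed bound.

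It remains to treat the heavy rows; the columns follow by symmetry. For heavy $j$ we have $\Delta_{jj}\ge(\Omega_G)_{jj}/2>1$. Applying (4) to coordinate vectors gives

$$M:=\sum_{j\text{ heavy}}\sum_kw_{kj}^2=\sum_{j\text{ heavy}}(\Omega_G)_{jj}\le C\,\mathrm{KL}(G).$$

A heavy node lies in more than $2(d+1)$ families of $G$, and all but at most $d+1$ of these memberships come from extra edges. So there are at most $2e(G)\le2d|D|$ pairs $(j,k)$ with $j$ heavy and $j\in\mathrm{fa}_G(k)$. The heavy rows of $\Omega_G$ therefore have total $\ell_1$ norm at most

$$\sum_{j\text{ heavy}}\sum_k|w_{kj}|\,\|w_k\|_1\le C\sqrt{|D|M}.$$

The same bound holds for the heavy rows of $\Omega$, because there are at most $\min\{2d|D|,M\}$ heavy nodes. ∎

Put $E:=R/N-\Sigma$, and let $\mathcal E$ be the event that $\max_{j,k}|E_{jk}|\le C_0\sqrt{\Lambda/N}$. Suppose $N\ge\Lambda$. Bernstein's inequality for the products $x_jx_k$ and the Gaussian tail bound for $\bar x_j$ show that $\mathcal E$ has probability at least $1-1/(nN)$ for a suitable constant $C_0$. This is the only probabilistic estimate needed in this section.

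**Proposition 6.** *Suppose $N\ge C\Lambda$. On $\mathcal E$, every $G$ and every patch $D$ for $G$ satisfy*

$$\Big|\log\frac{p(X\mid G)}{p(X\mid G^*)}+N\,\mathrm{KL}(G)\Big|\le\frac N2\mathrm{KL}(G)+C|D|\Lambda.$$

*Proof.* Let $|S|\le d+1$. By (A1), $\|\Sigma_S^{-1/2}E_S\Sigma_S^{-1/2}\|_F=O(\sqrt{\Lambda/N})$, which is at most $1/2$ by the assumption on $N$. Taylor expansion gives

$$\log\det R_S=|S|\log N+\log\det\Sigma_S+\operatorname{tr}(\Sigma_S^{-1}E_S)+O(\Lambda/N).$$

Also $\log\Gamma_l\big(\frac{N+\alpha+l}2\big)=l\log\Gamma(N/2)+O(\Lambda)$ for $l\le d+1$. Substituting in (1), we obtain

$$\log\ell(S)=a_N|S|-\frac N2\Big[\log\det\Sigma_S+\operatorname{tr}(\Sigma_S^{-1}E_S)\Big]+O(\Lambda),$$

where $a_N$ does not depend on $S$.

Now apply $\langle\cdot,G\rangle-\langle\cdot,G^*\rangle$. The term $a_N|S|$ cancels. The two terms in brackets yield $2\,\mathrm{KL}(G)$ and $\operatorname{tr}(\Delta E)$. The remainder yields $O(|D|\Lambda)$ by Lemma 3. Finally, Lemma 5 gives

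$$\frac N2|\operatorname{tr}(\Delta E)|\le C\sqrt{N\,\mathrm{KL}(G)\,|D|\Lambda}\le\frac N2\mathrm{KL}(G)+C|D|\Lambda.\qquad∎$$

### 3.4 Summing over classes

*Proof of Theorem 2.* Assume $\mathcal E$ holds. Lemma 4 and Proposition 6 give, for every $G$,

$$\log\frac{e^{-\gamma|G|}\,p(X\mid G)}{e^{-\gamma|G^*|}\,p(X\mid G^*)}\le-\Big(\frac{N\lambda^2}4-\gamma d\Big)b(G)-\gamma e(G)+Cr(G)\Lambda\le-\frac{\gamma\,r(G)}2. \tag{5}$$

The last step uses (2) with $C_1$ large. If $G\notin[G^*]$, the empty set is not a patch, so $r(G)\ge1$. This proves (b).

For (a), choose one member of each class other than $[G^*]$. By Lemma 3 and (5), the odds are at most $\sum_{r\ge1}n^{Cr}e^{-\gamma r/2}\le e^{-\gamma/4}$. ∎

*Proof of the upper bounds in Theorem 1.* Take $\gamma=N\lambda^2/(4(d+1))$. Since $\lambda\ge1/n$, condition (2) holds once $N\ge C\lambda^{-2}\log n$. This bounds $N_{\rm all}$.

A class in the support has at most $2^{dn}$ members. Thus under $p^{\rm mod}_\gamma$ the odds against $[G^*]$ are at most $2^{dn}e^{-\gamma/4}$, which bounds $N_{\rm mod}$.

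Finally, take $\rho\propto p_\gamma^{\rm mod}$ and $\mu$ uniform. An ordering is compatible with at most one member of each class, so the odds are at most $n!\,e^{-\gamma/4}$. This bounds $N_{\rm ord}$. ∎

## 4 Lower bounds

In this section $d\ge4$, $\kappa\ge2$, $n$ is large, and $1/n\le\lambda\le\lambda_0$ for a sufficiently small constant $\lambda_0$. We first show that a successful prior must give comparable mass to certain pairs of classes. We then show that no modular or order-modular prior balances all these pairs.

### 4.1 Conditions on every successful prior

**Lemma 7.** *If some prior learns $\mathcal M$ from $N$ samples, then $N\ge\lambda^{-2}\log n$.*

*Proof.* Consider the $\binom n2$ models with a single edge of correlation $\lambda$. They belong to $\mathcal M$ and have distinct classes. Each has divergence at most $\lambda^2$ from the standard Gaussian. Fano's inequality [4] gives $\frac23\log\binom n2\le N\lambda^2+\log2$, which implies the claim for large $n$. ∎

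This proves the bound on $N_{\rm all}$. Since $\lambda_0$ is small, it also lets us assume $N\ge C\Lambda$, as Proposition 6 requires.

Let $G$ and $G'$ be DAGs of maximum degree at most four. Call $G'$ a *rival* of $G$ if there is a node $o$ such that:

- $o$ has no parents in either graph, exactly one child in $G$, and at most one child in $G'$;
- $G-o$ and $G'-o$ have the same skeleton and no v-structures.

**Lemma 8.** *There is an absolute constant $\theta>0$ with the following property. Let $\lambda\le\theta^2/2$ and let $G'$ be a rival of $G$. Give the edge of $G$ at $o$ weight $\beta:=2\lambda/\theta$ and all other edges weight $\theta$. Use unit error variances, and let $f$ be the resulting density after standardization. Then $(G,f)\in\mathcal M$. If $N\ge C\Lambda$, then on $\mathcal E$,*

$$p(X\mid G')\ge e^{-J}p(X\mid G),\qquad\text{where }J:=C_2(N\lambda^2+\Lambda)$$

*for a constant $C_2$.*

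*Proof.* Standardization does not affect partial correlations or divergences, so we work before it. The weight matrix $B$ has $\|B\|\le4\theta$. In operator norm,

$$\Sigma=(I-B)^{-1}(I-B)^{-\mathsf T}=I+B+B^{\mathsf T}+B^2+BB^{\mathsf T}+(B^{\mathsf T})^2+O(\theta^3),$$

with an absolute implied constant. Thus all eigenvalues and conditional variances are $1+O(\theta)$, and (A1) holds for small $\theta$.

Write $(a_{jk}):=B+B^{\mathsf T}$. Expanding $\Sigma_{jk}-\Sigma_{jP}\Sigma_P^{-1}\Sigma_{Pk}$ gives, uniformly in $P$,

$$\mathrm{cov}(x_j,x_k\mid x_P)=a_{jk}+\sum_{\substack{l\notin P\\ \text{not }j\to l\leftarrow k}}a_{jl}a_{lk}-\sum_{\substack{l\in P\\ j\to l\leftarrow k}}a_{jl}a_{lk}+O(\theta^3).$$

If $j=o$, the error is $O(\beta\theta^2)$, since the off-diagonal part of row $o$ of $\Sigma$ is $\beta$ times a column of $(I-B)^{-1}$.

For adjacent nodes, the first term dominates. For nonadjacent nodes, the two sums cannot cancel. Indeed, a pair containing $o$ has at most one common neighbor, and any other nonadjacent pair has no common child. So every partial correlation listed in (A2) has absolute value at least $\beta\theta(1-O(\theta))\ge\lambda$.

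Setting $\beta$ to zero produces a density that factorizes along $G'$, at divergence $\beta^2/2$ from $f$. Hence $\mathrm{KL}(G')\le2\lambda^2/\theta^2$. The node $o$ and its child in $G'$, if any, form a patch. Proposition 6 completes the proof. ∎

Suppose a prior $p$ learns $\mathcal M$ from $N$ samples. Under the model of Lemma 8, the events $\mathcal E$ and $p([G]\mid X)>1/2$ intersect. Therefore

$$p([G])>0\quad\text{and}\quad p([G'])\le e^J\,p([G])\qquad\text{whenever }G'\text{ is a rival of }G. \tag{6}$$

We will show that (6) forces $J\ge cn$ for modular and order-modular priors. This completes the proof of Theorem 1: either $N\lambda^2\ge n$, or $N\le n^3$, in which case $\Lambda\le4\log n$ and $J\ge cn$ gives $N\lambda^2=\Omega(n)$.

### 4.2 Modular priors

A *block* is an undirected edge, a triangle, or a *diamond*, that is, two triangles sharing an edge. By an *orientation* of a block we mean an acyclic orientation without v-structures. Its *weight* is the product of $\rho_k(\mathrm{pa}(k))$ over all nodes except the source. Let $W_H(s)$ be the total weight of the orientations of $H$ with source $s$.

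The diamond has an asymmetry on which the construction rests. Let its triangles be $\{s,t,p\}$ and $\{t,p,q\}$. In any orientation, $s$ or $q$ is a sink, because the neighbors of a sink must be pairwise adjacent. There are **two** orientations with source $s$, given by the orders $stpq$ and $sptq$. There are **three** with source $t$, given by $tspq$, $tpsq$ and $tqps$. The next lemma says that modular weights cannot compensate for this without creating an asymmetry elsewhere.

**Lemma 9.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $U$ be a set of four nodes, and suppose $W_H(s)>0$ for all blocks $H$ within $U$ and all $s\in H$. Then there are distinct $s,t\in U$ and blocks $H,H'$ within $U$, both containing $s$ and $t$, such that*

$$\frac{W_H(t)}{W_H(s)}\ge e^{\varepsilon}\,\frac{W_{H'}(t)}{W_{H'}(s)}.$$

*Proof.* Suppose not. Fix a diamond $H_0$ on $U$, and multiply each $\rho_i$ by $g_i:=W_{H_0}(i)$. This multiplies every ratio $W_H(t)/W_H(s)$ by $g_s/g_t$. After the change, all these ratios lie in $[e^{-\varepsilon},e^\varepsilon]$. Write $\approx$ for equality up to a factor $1+O(\varepsilon)$ with an absolute implied constant.

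The edge blocks give $\rho_i(\{j\})\approx\rho_j(\{i\})$. Let $w_{ij}$ be the geometric mean of these two numbers.

For a triangle $H=\{i,j,k\}$, put $y_k:=w_{ij}\,\rho_k(\{i,j\})$, and define $y_i,y_j$ symmetrically. Then $W_H(i)\approx y_j+y_k$, and so $y_j+y_k\approx y_i+y_k\approx y_i+y_j$. Since $2y_i=(y_i+y_j)+(y_i+y_k)-(y_j+y_k)$, it follows that $y_i\approx y_j\approx y_k$. Thus every orientation of the triangle has weight $\approx Y_{ijk}$, the average of these three numbers.

Now take the diamond described above. An orientation with sink $q$ has weight

$$\approx Y_{stp}\,\rho_q(\{t,p\})\approx Y_{stp}Y_{tpq}/w_{tp}.$$

By symmetry, so does an orientation with sink $s$. Hence $W_H(t)/W_H(s)\approx3/2$, a contradiction when $\varepsilon$ is small. ∎

We amplify the asymmetry by joining blocks in a chain. Take disjoint blocks $H_1,\dots,H_m$, each with two distinct *terminals* $s_i,t_i$, and five further nodes $o,u,t_0,s_{m+1},v$. Form the undirected graph

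$$u-t_0-[\,s_1\ H_1\ t_1\,]-[\,s_2\ H_2\ t_2\,]-\cdots-[\,s_m\ H_m\ t_m\,]-s_{m+1}-v,$$

leaving unused nodes isolated. The edges $t_{i-1}-s_i$ are the *links*. Attaching $o$ in two ways gives two classes:

- In $\mathcal C^\to$, node $o$ is adjacent to $t_0$, and the only v-structure is $u\to t_0\leftarrow o$.
- In $\mathcal C^\leftarrow$, node $o$ is adjacent to $s_{m+1}$, and the only v-structure is $v\to s_{m+1}\leftarrow o$.

All degrees are at most four, and members of the two classes are rivals of each other.

In a member of $\mathcal C^\to$, the unique source of the chain is $u$. So all links point right, and each $H_i$ has source $s_i$. Conversely, any such choice of block orientations gives a member of $\mathcal C^\to$. In $\mathcal C^\leftarrow$ the links point left and the sources are the $t_i$. For a modular prior it follows that

$$\frac{p(\mathcal C^\leftarrow)}{p(\mathcal C^\to)}=Q\prod_{i=1}^m\frac{W_{H_i}(t_i)}{W_{H_i}(s_i)}. \tag{7}$$

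The factor $Q$ collects the contributions of the block sources and the five further nodes. It depends on the terminals, but not otherwise on the blocks. The factors of isolated nodes cancel.

**Proposition 10.** *If a modular prior satisfies (6), then $J\ge cn$.*

*Proof.* Every $W_H(s)$ is positive, since otherwise some class $\mathcal C^\to$ would have prior mass zero. Set aside five nodes and choose $m=\lfloor(n-5)/4\rfloor$ disjoint sets of four other nodes. In the $i$th set, Lemma 9 provides terminals $s_i,t_i$ and blocks $H_i,H_i'$.

Build one chain from the $H_i$ and another from the $H_i'$. They have the same $Q$, so their ratios (7) differ by a factor of at least $e^{\varepsilon m}$. By (6), both ratios lie in $[e^{-J},e^J]$. Hence $2J\ge\varepsilon m$. ∎

### 4.3 Order-modular priors

For order-modular priors, trees suffice. We choose four DAGs so that the modular factors cancel, and handle $\mu$ by averaging over relabelings.

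**Proposition 11.** *If an order-modular prior satisfies (6), then $J\ge cn$.*

*Proof.* Let $m=\lfloor(n-2)/2\rfloor$ and $l=n-2-m$. Name the nodes $o,y_0,\dots,y_m,z_1,\dots,z_l$. For $a\in\{0,m\}$, define two DAGs that both contain the path $y_a\to z_1\to\cdots\to z_l$:

- $G_a^\to$ also has the path $y_0\to\cdots\to y_m$ and the edge $o\to y_1$;
- $G_a^\leftarrow$ also has the path $y_m\to\cdots\to y_0$ and the edge $o\to y_{m-1}$.

For each $a$, these two DAGs are rivals of each other. Each of $G_m^\to$ and $G_0^\leftarrow$ is a v-structure followed by a directed path, and so is alone in its class. By (6), under every labeling of the nodes,

$$e^{2J}\ge\frac{p(G_0^\to)\,p(G_m^\leftarrow)}{p(G_0^\leftarrow)\,p(G_m^\to)}=\frac{\mu(G_0^\to)\,\mu(G_m^\leftarrow)}{\mu(G_0^\leftarrow)\,\mu(G_m^\to)}. \tag{8}$$

The modular factors cancel because each node has the same two parent sets in the numerator as in the denominator.

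Group the orderings into *pairs* that differ by swapping the first two nodes. The topological orders of $G_m^\to$ form exactly one pair, as do those of $G_0^\leftarrow$. Every pair arises in this way under some labeling, so it has positive $\mu$-mass by (6). Let $\eta$ be the average logarithm of the mass of a pair.

The topological orders of $G_0^\to$ include $K:=\binom{m+l}m$ distinct pairs: put $o$ and $y_0$ first, and interleave $y_1\cdots y_m$ with $z_1\cdots z_l$. The same holds for $G_m^\leftarrow$ by symmetry.

Now label the nodes uniformly at random. Each of these pairs becomes a uniformly random pair. Thus each factor in the last denominator of (8) has expected logarithm $\eta$. By the inequality of arithmetic and geometric means, each factor in the numerator has expected logarithm at least $\log K+\eta$. Therefore $J\ge\log K\ge cn$. ∎

## 5 Bayesian estimation of causal effects

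*Beeps* [19] draws a DAG from the posterior, draws its edge weights, and sums the products of weights along directed paths. Under the assumptions of Theorem 2 and with the prior $p^{\rm cls}_\gamma$, its output distribution is, with high probability, within total variation distance $e^{-\gamma/4}$ of the one obtained by knowing $[G^*]$.

Failure to recover the exact class might be harmless, for instance if the posterior only missed one weak edge. The next theorem shows that with a modular prior it can be much more serious.

**Theorem 12.** *Fix $d\ge4$ and $\kappa\ge2$. Let $n=4m+5$ and $\lambda\le\theta^2/2$, with $\theta$ as in Lemma 8. There is a model $(G^*,f)\in\mathcal M$ with $m$ designated edges, each carrying a causal effect that is at least $\theta/2$ and is the same throughout $[G^*]$, for which the following holds. If (2) holds with a sufficiently large $C_1$, then with probability at least $1-1/(nN)$ the posterior under $p_\gamma^{\rm mod}$ satisfies:*

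*(a) every mode belongs to $[G^*]$;*

*(b) with posterior probability at least $1-1/n$, all but $CN\lambda^2$ designated edges appear reversed.*

*Both claims remain true if the posterior is restricted to candidate parent sets, possibly chosen from the data, that contain each node's neighbors in $G^*$.*

*Proof.* Use the chain of Section 4.2 with every block a diamond, in which $s_i$ has two neighbors and $t_i$ has three. Take $G^*\in\mathcal C^\to$ and $f$ as in Lemma 8. Designate the links $t_{i-1}\to s_i$ for $1\le i\le m$. Throughout $[G^*]$, the only parent of $s_i$ is $t_{i-1}$. So the effect equals their correlation, which is $\theta(1+O(\theta))\ge\theta/2$.

Assume $\mathcal E$ holds, and measure posterior weights relative to that of $G^*$. Claim (a) follows from (5).

For (b), we first bound the total weight from below. Delete the edge at $o$, and orient the chain with source $v$. This gives $3^m$ rivals of $G^*$. Each has fewer edges than $G^*$ and uses only its adjacencies. By Lemma 8, the total weight is at least $3^me^{-J}$, also under the restriction to candidate parents.

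Next we count the DAGs $G$ with $r(G)=r$ in which at least $K$ designated edges fail to appear reversed. We claim that their number is at most

$$n^{C(r+1)}\,3^m\,(2/3)^K. \tag{9}$$

Choose a patch $D$ of size at most $r$, together with all edges incident to $D$. There are at most $n^{Cr}$ choices, since indegrees are at most $d$ and edges from $D$ to $V\setminus D$ are not extra. It remains to direct the edges of $G-D$, which is equivalent to $G^*-D$.

Call block $i$ *intact* if $H_i\cup\{t_{i-1},s_{i+1}\}$ avoids $D$. At most $2r$ blocks are not intact, so the intact blocks form at most $2r+1$ runs. For intact $i$, the subgraph of $G$ on this node set has no v-structure and hence a unique source. In particular, if its left link points right, so does its right link. Along a run, the links therefore point left up to some position and right thereafter. There are at most $n$ choices of position per run.

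Given these positions, an intact block with both links pointing right has two orientations, and one with both links pointing left has three. At least $K-2r$ blocks are of the first kind. The edges not yet accounted for number $O(r+1)$, and each has two possible directions. This proves (9).

By (5), each DAG counted in (9) has weight at most $e^{-\gamma r/2}$. Hence the posterior probability that at least $K$ designated edges fail to appear reversed is at most

$$e^J(2/3)^K\sum_{r\ge0}n^{C(r+1)}e^{-\gamma r/2}\le2n^Ce^J(2/3)^K.$$

Condition (2) gives $\Lambda=O(N\lambda^2)$. So the bound is at most $1/n$ when $K$ is a sufficiently large constant times $N\lambda^2$. ∎

When an edge is reversed, its true effect has no directed path to follow, and *Beeps* returns exactly zero. Fix $\lambda$, let $\log n\ll N\ll n$, and choose $\gamma$ as in (2). Then for all but $o(n)$ designated edges, the posterior probability of a zero effect tends to one. On the same data and with the same score, both the posterior mode and the posterior under $p^{\rm cls}_\gamma$ recover the true class.

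## 6 Concluding remarks

For locally well-conditioned Gaussian models of bounded degree, we showed that the BGe posterior attains the optimal logarithmic sample size under the local faithfulness condition of the PC algorithm, given a suitable prior on equivalence classes. The best modular prior needs a linear sample size. The reason is that a single v-structure can fix the direction of a long chain. The evidence for that direction is of order $N\lambda^2$ whatever the length of the chain, while the prior log-odds can accumulate along all of it.

Two limitations should be noted. First, the bounds are worst-case and asymptotic, and we have not optimized their dependence on $d$ and $\kappa$. They do not show that the phenomenon occurs in the experiments of [19]. For order-modular priors, a factor of $\log n$ also remains between our bounds. Second, we give no efficient sampler for the posterior under $p_\gamma^{\rm cls}$. Its unnormalized weights can be evaluated in polynomial time, because class sizes can [20], but they do not factorize as partition MCMC requires. It remains open whether the precomputed score sums of *Gadget* can be combined with moves between equivalence classes [3] to obtain both computational and statistical scalability.
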